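# Beating the Lasserre Hierarchy via Chvátal-Gomory Rounding in a Lifted Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Talwar asked whether cut generating procedures that fail separately can improve an integrality gap when they are combined. We show that they can, by the largest possible factor. For every $\epsilon>0$ we construct weighted instances of Max-3XOR and Max-3SAT on which $n^{\Omega_\epsilon(1)}$ levels of the Lasserre hierarchy have value at least $1-\epsilon$, as do $n^{\Omega_\epsilon(1)}$ rounds of Chvátal-Gomory cuts. On the same instances, one round of cuts in the variables of the level-$O_\epsilon(\log n)$ Sherali-Adams relaxation brings the value down to $\frac12+\epsilon$ and $\frac78+\epsilon$. Constant-factor separations follow for weighted max-cut and vertex cover. We also show that the logarithmic degree of the lift cannot be reduced.

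## 1 Introduction

There are two classical ways to strengthen a linear relaxation. Lift-and-project methods, such as those of Sherali-Adams (SA) and Lasserre, introduce variables for products and impose positivity conditions on them. Chvátal-Gomory (CG) rounding uses arithmetic: a bound on an integer-valued linear form may be rounded to an integer.

For exact problems, arithmetic can be much stronger. Inconsistent parity equations have short cutting plane refutations [4, 8], but may need linearly many Lasserre levels [9, 17]. Such a refutation shows only that one equation fails. To improve an integrality gap, one must show that a constant fraction of the equations fail, and parity arguments seem too fragile for that.

Singh and Talwar [18] compared the two methods as tools for approximation. They found that CG rounding beats SA on hypergraph matching, but inherits the SA gaps for constraint satisfaction problems (CSPs), max-cut, unique games and vertex cover. They closed by asking whether a combination of procedures can succeed where each one alone fails. In this paper we answer that question.

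We use the following definitions. Polynomials are multilinear in $0/1$ variables.

- $\mathrm{SA}_d$ is the polytope of linear functionals $L$ on polynomials of degree at most $d$ such that $L(1)=1$ and $L(g)\ge0$ for every nonnegative $g$ depending on at most $d$ variables. Its coordinates are the values of $L$ on monomials, and its integer points are the assignments.
- $\mathrm{Las}_t$ is the set of functionals on degree at most $2t$ with $L(1)=1$ and $L(p^2)\ge0$ whenever $\deg p\le t$.
- $K|_d$ is the projection of a relaxation $K$ to degree at most $d$.

The CG closure of a compact convex set $K$ is

$$K'=\{L\in K:\ L(f)\le\lfloor \max_{L_1\in K}L_1(f)\rfloor\ \text{ for every } f \text{ with integer coefficients}\},$$

and $K^{(r)}$ is the result of $r$ rounds. The constraints of a CSP have nonnegative weights summing to one. Its value $\mathrm{val}(K)$ is the maximum over $L\in K$ of $L$ applied to the satisfied weight.

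### 1.1 Our Contributions and Results

Our main result is that one round of cuts on a small lift can close a gap which neither method reduces by itself.

**Theorem 1.1** *For every $\epsilon>0$ there are $\gamma,C>0$ and weighted Max-3XOR instances, with an arbitrarily large number $n$ of variables, such that for $r=\lfloor n^\gamma\rfloor$ and $d=\lceil C\log n\rceil$:*

*(a) $\mathrm{val}(\mathrm{Las}_r)\ge1-\epsilon$;*

*(b) $\mathrm{val}(\mathrm{SA}_3^{(r)})\ge1-\epsilon$;*

*(c) $\mathrm{val}(\mathrm{SA}_d')\le\frac12+\epsilon$.*

*The same holds for Max-3SAT, with $\frac78+\epsilon$ in (c).*

A random assignment has expected value $\frac12$, respectively $\frac78$. So the gaps in (a) and (b) are essentially the worst possible, and the relaxation in (c) is essentially exact. Since $\mathrm{SA}_3$ implies the standard linear program used in [18], part (b) also holds for that program.

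The separation carries over to graph problems.

**Theorem 1.2** *For every $\epsilon>0$ there are $\gamma,C>0$ and arbitrarily large weighted $n$-vertex max-cut instances with the following property. One round of CG cuts in the variables of the level-$\lceil C\log n\rceil$ SA relaxation gives a bound that is better by a factor $\frac{17}{16}-\epsilon$ than both $\lfloor n^\gamma\rfloor$ Lasserre levels and $\lfloor n^\gamma\rfloor$ CG rounds on the standard linear program. The same holds for weighted vertex cover, with the factor $\frac{13}{12}-\epsilon$.*

It is essential that the cuts act on monomials of high degree. On every instance, cuts of lower degree can be traded for more levels of the hierarchy.

**Theorem 1.3** *Consider a Boolean Max-CSP instance of arity at most $k$. Let $k\le d\le\ell$, $0<\epsilon<1$ and $t=\ell+rd\lceil(2/\epsilon)^d\rceil$. Then*

$$\mathrm{val}\big((\mathrm{Las}_\ell|_d)^{(r)}\big)\ \ge\ (1-\epsilon)^k\,\mathrm{val}(\mathrm{Las}_t).$$

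*The same holds with SA in place of Las on both sides.*

**Corollary 1.4** *In Theorem 1.1 one can also ensure, for some $c=c(\epsilon)>0$, that $(\mathrm{Las}_r|_d)^{(r)}$ has value at least $1-\epsilon$ whenever $3\le d\le c\log n$.*

Thus $\Theta(\log n)$ is the degree at which rounding can first beat polynomially many Lasserre levels by a constant. Our instances are specially constructed and $\gamma$ is small. We do not claim a better worst-case approximation algorithm.

The construction hides an inconsistent parity system on a torus inside a self-correcting encoding. If most constraints hold, then every torus variable can be decoded by a majority of $O(\log n)$ votes, with polynomially small error. SA can verify this. The error is then small enough for a single parity cut to give a contradiction. We also show that the encoding does not help Lasserre to find that contradiction.

### 1.2 Related Work

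Lasserre gaps for parity constraints are due to Grigoriev [9] and Schoenebeck [17], and Tulsiani [20] transported them through reductions. Structured gap instances were built from high-dimensional expanders by Dinur, Filmus, Harsha and Tulsiani [5] and by Hopkins and Lin [12]. Buresh-Oppenheim *et al.* [3] proved gaps for CG rounding. The proof of Theorem 1.3 builds on their protection method and on the use of slack in [18].

For covering and packing programs, a fixed number of CG rounds can be approximated by lifting; see Bienstock and Zuckerberg [1], Mastrolilli [14], and Eisenbrand, Fiorini, Rohwedder and Wei [6]. Grigoriev, Hirsch and Pasechnik [10] studied exact refutations that combine products with rounding. Feige, Kim and Ofek [7] combined spectral and parity arguments to refute random 3-CNFs with $O(n^{1.4})$ clauses. Their certificates, like those of [4, 8], show that a vanishing fraction of the constraints fail. We know of no earlier constant-factor advantage of CG cuts over polynomially many Lasserre levels on a Max-CSP.

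We borrow several tools. The encoding has the form of a lifted product of Panteleev and Kalachev [16], and its decoding follows Blum, Luby and Rubinfeld [2]. To reach the optimal constants we adapt Moshkovitz's fortification [15] to local distributions and then apply Håstad's test [11].

## 2 A self-correcting system of parity equations

We begin with two observations that are used throughout.

**Local maps.** If an affine map with integer coefficients sends $K$ into $Q$, then it sends $K'$ into $Q'$, since every cut pulls back. Call a map between assignments *$J$-local* if each output bit depends on at most $J$ input bits. Such a map sends $\mathrm{Las}_{Jt}$ into $\mathrm{Las}_t$ and $\mathrm{SA}_{Jd}$ into $\mathrm{SA}_d$. Integer-valued multilinear polynomials have integer coefficients, so it also sends $\mathrm{SA}_{Jd}'$ into $\mathrm{SA}_d'$.

**Probabilities.** A point $L\in\mathrm{SA}_d$ gives consistent distributions on all sets of at most $d$ variables. In an experiment *under $L$*, we first make random choices that determine at most $d$ variables, and then draw their values from the corresponding distribution. By consistency, including further variables does not change any probability.

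We now construct the system. Let $N$ be a large odd integer, $G=\mathbb Z_N^2$ and $M=N^2$. A *slot* is an element of $[40]\times[M]$, and *part $i$* is the set $\{i\}\times[M]$. A *hyperedge* $e$ consists of a slot $e_i$ in each part $i$, together with shifts $a_{e,i}\in G$, where $a_{e,1}=0$.

**Lemma 2.1** *For large $N$ there is a family $E$ of $M^4$ hyperedges such that:*

1. *every $F\subseteq E$ with $|F|\le M^{1/10}$ covers at least $35|F|$ slots;*
2. *for every $i\ge2$, each possible value of $(e_1,e_i,a_{e,i})$ occurs between $M/2$ and $2M$ times.*

**Proof:** Choose all slots and free shifts independently and uniformly. If $j$ given hyperedges cover fewer than $35j$ slots, then at least $5j$ of their $40j$ slot choices repeat an earlier one. This has probability at most $2^{40j}(j/M)^{5j}$. So the first property fails with probability at most $\sum_{j\le M^{1/10}}(2^{40}j^5/M)^j=o(1)$. Each count in the second property is binomial with mean $M$, and the Chernoff bound applies. □

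View $G$ as a torus, in which edge $(h,1)$ joins $h$ to $h+(1,0)$ and edge $(h,2)$ joins $h$ to $h+(0,1)$. The system $\Phi$ has a variable $u(s,s',h,\theta)$ for every ordered pair of slots $s,s'$ and every torus edge $(h,\theta)$. Its equations are shown in Figure 1.

$$\begin{array}{ll}
\mathrm{Row}(e,s',h,\theta): & \sum_{i=1}^{40}u(e_i,s',h+a_{e,i},\theta)=0\\[3pt]
\mathrm{Col}(s,e,h,\theta): & \sum_{i=1}^{40}u(s,e_i,h+a_{e,i},\theta)=0\\[3pt]
\mathrm{Par}(s,s',p): & \sum_{(h,\theta)\text{ incident to }p}u(s,s',h,\theta)=1
\end{array}$$

Figure 1: The system $\Phi$ over $\mathbb F_2$. Here $e\in E$, $s$ and $s'$ are slots, $h,p\in G$ and $\theta\in\{1,2\}$.

Let $\nu$ be the distribution that picks one of the three families uniformly and then a uniform equation in it. Let $V(u)$ be the $\nu$-weight of the equations violated by $u$.

### 2.1 Integrality Gap for the Lasserre Hierarchy

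**Theorem 2.2** *Let $w=\lfloor N^{1/700}\rfloor$. For large $N$ there is an $L\in\mathrm{Las}_{\lfloor w/2\rfloor}$ with $L(V)=0$.*

Let $R=\mathbb F_2[G]$ be the group algebra, with basis $z^h$ for $h\in G$. For a set $S$ of slots, let $R^S$ be the free module with basis $[s]$, $s\in S$, and let $E(S)$ be the set of hyperedges inside $S$. Put $r_e=\sum_i z^{a_{e,i}}[e_i]$. Tensor products are over $R$, and $|\cdot|$ counts nonzero coordinates over $\mathbb F_2$.

Identify $u(s,s',h,\theta)$ with $z^h[s]\otimes[s']$ in component $\theta$. A linear form using only slots from $S$ is then an element of $(R^S\otimes R^S)^2$. The row and column forms inside $S$ span $I(S)^2=I(S)\oplus I(S)$, where $I(S)$ is the submodule generated by all $r_e\otimes[s]$ and $[s]\otimes r_e$ with $e\in E(S)$ and $s\in S$.

An element $\mu\in R^S\otimes R^S$ specifies a set of Par equations. Their sum has right-hand side $|\mu|\bmod 2$ and left-hand side

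$$\partial\mu=\big((1+z^{(-1,0)})\mu,\ (1+z^{(0,-1)})\mu\big).$$

A *certificate* for an equation $A=b$ is a pair $(S,\mu)$, with $\mu\in R^S\otimes R^S$, such that $A+\partial\mu\in I(S)^2$ and $b\equiv|\mu|\pmod 2$. Its *size* is $\max(|S|,|\mu|)$. Put $\Lambda=(14w)^{26}$, so that $\Lambda^{25}<N$ for large $N$. The key point is that a certificate for a short equation can be compressed.

**Lemma 2.3** *Suppose that $|A|\le w$ and that $A=b$ has a certificate of size at most $\Lambda$. Then it has one of size at most $\Lambda/2$. If moreover $A=0$, then $b=0$.*

We first deduce the theorem, by the construction of [9, 17].

**Proof of Theorem 2.2:** Call $A=b$ *good* if $|A|\le w$ and it has a certificate of size at most $\Lambda/2$. The equations of $\Phi$ are good, and $0=1$ is not. Certificates add. So by Lemma 2.3, the sum of two good equations is good whenever it has at most $w$ variables.

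Write $\chi_A=(-1)^{A(u)}$. For $|A|\le w$, set $L(\chi_A)=(-1)^b$ if $A=b$ is good, and $L(\chi_A)=0$ if there is no such $b$. This is well defined, and $L(V)=0$.

Among forms with at most $w/2$ variables, the condition $L(\chi_{A+A'})\ne0$ is an equivalence relation. In a class with representative $A_0$ we have $L(\chi_A\chi_{A'})=L(\chi_{A+A_0})L(\chi_{A'+A_0})$. The moment matrix is therefore block diagonal with positive semidefinite blocks of rank one. □

To prove Lemma 2.3, we show that the relations $r_e$ can be eliminated sparsely.

**Lemma 2.4** *Let $S_0\subseteq S$, and suppose that every nonempty $F\subseteq E(S)\setminus E(S_0)$ covers at least $30|F|$ slots outside $S_0$. Then there is an $R$-linear map $\pi:R^S\to R^S$ such that:*

- *$\pi$ fixes $R^{S_0}$ pointwise, and $\pi(r_e)=0$ for all $e\in E(S)\setminus E(S_0)$;*
- *$\pi[s]+[s]$ lies in the $R$-span of these $r_e$, for every $s\in S$;*
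- *$|\pi[s]|$ is odd and at most $|S|^6$, for every $s\in S$.*

**Proof:** Any such $F$ covers at least $2\cdot30|F|-40|F|=20|F|$ slots outside $S_0$ exactly once. Hence at least half of its members have a private slot outside $S_0$.

Start with $F_0=E(S)\setminus E(S_0)$. In each round, remove all remaining hyperedges that have a private slot outside $S_0$, and choose one such slot as the *pivot* of each. If $F_0$ is nonempty, there are at most $\log_2(2|F_0|)\le\log_2|S|$ rounds. Apart from its own pivot, a hyperedge contains only pivots of later rounds.

Let $\pi$ fix all non-pivots. Going through the rounds backwards, define $\pi$ on the pivot $e_i$ of $e$ by

$$\pi[e_i]=\sum_{j\ne i}z^{a_{e,j}-a_{e,i}}\,\pi[e_j].$$

The first two properties follow by induction. The sum has $39$ terms, so every $|\pi[s]|$ is odd and at most $39^{\log_2|S|}\le|S|^6$. □

**Proof of Lemma 2.3:** Let $(S,\mu)$ be the given certificate. We may assume that $S\neq\emptyset$. Since $|S|\le\Lambda<M^{1/10}$, Lemma 2.1 shows that $|E(S)|\le M^{1/10}$. So its first property applies to all subsets of $E(S)$.

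*Step 1: reduce the number of slots.* Start with $S_0$ equal to the set of slots used by $A$, or to a single slot of $S$ if $A=0$. While some nonempty $F\subseteq E(S)\setminus E(S_0)$ covers fewer than $30|F|$ slots outside $S_0$, add these slots to $S_0$. If $j$ hyperedges are used in total, then $35j\le|S_0|\le2w+30j$. Hence $|S_0|\le14w$.

Lemma 2.4 now applies to $S_0\subseteq S$. Follow its map by the one that fixes $R^{S_0}$ and sends every $[s]$ with $s\notin S_0$ to a fixed $[s_0]$ with $s_0\in S_0$. Call the composite $\pi_1$. The map $\pi_1\otimes\pi_1$ fixes $A$, commutes with $\partial$, preserves the parity of $|\cdot|$, and sends $I(S)$ into $I(S_0)$. Thus $\mu_1=(\pi_1\otimes\pi_1)\mu$ gives a certificate $(S_0,\mu_1)$ with $|\mu_1|\le\Lambda^{13}$.

*Step 2: eliminate the remaining relations.* Apply Lemma 2.4 to $\emptyset\subseteq S_0$ to get $\pi_2$. Put $P=\pi_2\otimes\pi_2$ and $\mu_2=P\mu_1$. The map $P$ preserves parity, kills $I(S_0)$, and is the identity modulo $I(S_0)$. Hence $\partial\mu_2=PA$, and $(S_0,\mu_2)$ is a certificate. It satisfies

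$$|\mu_2|\le\Lambda^{25}<N,\qquad|\partial\mu_2|\le w(14w)^{12}.$$

*Step 3: use isoperimetry.* For each pair of slots, $\mu_2$ specifies a set $X$ of torus vertices and $\partial\mu_2$ specifies its edge boundary. Since $|X|<N$, every row or column of the torus that meets $X$ contains a boundary edge. So $|X|$ is at most the square of the size of its boundary. Summing over pairs of slots gives

$$|\mu_2|\le|\partial\mu_2|^2\le\Lambda/2.$$

If $A=0$, then $\partial\mu_2=0$, so $\mu_2=0$ and $b=0$. □

### 2.2 One Round of Rounding

We now show that one round of cuts forces a constant fraction of $\Phi$ to fail. The statement includes a weight $Z$, which will be needed for amplification.

**Theorem 2.5** *There are absolute constants $\delta,C_0>0$ with the following property. Let $N$ be large and $d\ge C_0\log N$. Let $L\in\mathrm{SA}_d'$, on any set of variables containing those of $\Phi$. Then for every $[0,1]$-valued $Z$ depending on at most $\log N$ variables,*

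$$L(ZV)\ge\delta\,(L(Z)-1/N).$$

There is no global distribution behind $L$, so we prove the required concentration bound by symmetrization.

**Lemma 2.6** *Let $\alpha,\alpha'$ be distributions on the equations of $\Phi$ with $\alpha\le\kappa\alpha'$ pointwise, where $\kappa>1$. Draw independent lists of $q$ independent equations from each. Under any $L\in\mathrm{SA}_{120q}$, the probability that the first list has at least $\beta q$ violated equations while the second has at most $\beta q/(4\kappa)$ is at most $e^{-\beta q/(16\kappa)}$.*

**Proof:** Write $\alpha'=\alpha/\kappa+(1-1/\kappa)\alpha''$. For each position, draw a pair of equations from $\alpha$ and one equation from $\alpha''$. A fair coin sends one member of the pair to the first list. The second list receives the other member with probability $1/\kappa$, and otherwise the sample from $\alpha''$. The lists have the required joint law.

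Condition on the $3q$ equations and on the values of their variables. The coins remain independent. The event is possible only if at least $\beta q$ pairs contain a violated equation. Each such pair puts a violated equation in the second list with probability at least $1/(2\kappa)$, independently of the others. The Chernoff bound finishes the proof. □

**Proof of Theorem 2.5:** Fix slots $s,s'$ in part $1$. Let $\nu_{s,s'}$ be the equal mixture of the uniform distributions on three sets:

- the Row equations whose hyperedge contains $s$;
- the Col equations whose hyperedge contains $s'$;
- the Par equations whose second slot is $s'$.

By Lemma 2.1, each slot of part $1$ lies in at least $M^3/2$ hyperedges. So for uniform $s$ and $s'$ in part $1$,

$$\mathbb E_{s,s'}\,\nu_{s,s'}\le40\,\nu.\tag{1}$$

*Votes.* For hyperedges $e\ni s$ and $e'\ni s'$, define modulo $2$

$$X_e(h,\theta)=\sum_{i\ge2}u(e_i,s',h+a_{e,i},\theta),\qquad Y_{e'}(h,\theta)=\sum_{j\ge2}u(s,e'_j,h+a_{e',j},\theta).$$

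Suppose that the $78$ equations

$$\mathrm{Col}(e_i,e',h+a_{e,i},\theta)\quad(i\ge2),\qquad\mathrm{Row}(e,e'_j,h+a_{e',j},\theta)\quad(j\ge2)\tag{2}$$

hold. Then $X_e(h,\theta)=Y_{e'}(h,\theta)$, since both equal $\sum_{i,j\ge2}u(e_i,e'_j,h+a_{e,i}+a_{e',j},\theta)$. Next suppose that the $39$ equations

$$\mathrm{Par}(e_i,s',p+a_{e,i})\quad(i\ge2)\tag{3}$$

hold. Then the values of $X_e$ on the four edges at $p$ have odd sum.

For a torus vertex $p$, the *checks* of $(e,e')$ are the equations (3), together with the equations (2) for the four edges at $p$. There are $351$ checks. Choose $e\ni s$ and $e'\ni s'$ independently and uniformly. By Lemma 2.1, the pair $(e_i,a_{e,i})$ takes each value with probability at most $4/M^2$ when $i\ge2$, and the same is true for $e'$. Hence, **for every fixed $p$**, the law of each check is at most $\kappa\nu_{s,s'}$, where $\kappa=4\cdot3\cdot2\cdot40=960$.

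*Decoding.* Put $\beta=10^{-4}$. Choose an odd $q=\Theta(\log N)$ with $2808\,e^{-\beta q/(16\kappa)}\le N^{-3}$. All experiments below involve $O(\log N)$ variables, which determines $C_0$.

Draw hyperedges $e^1,\dots,e^q\ni s$ and $e'^1,\dots,e'^q\ni s'$, and a *test list* of $q$ equations from $\nu_{s,s'}$, all independently. Define:

- $U(h,\theta)$, the majority of $X_{e^1}(h,\theta),\dots,X_{e^q}(h,\theta)$;
- $W_p$, the indicator that $U$ has even sum on the four edges at $p$;
- $B$, the indicator that at most $\beta q/(4\kappa)$ test equations are violated.

We claim that under $L$,

$$\mathbb E[BW_p]\le N^{-3}\quad\text{for every }p.\tag{4}$$

Fix an $8$-regular bipartite multigraph on $q+q$ vertices in which every set of $j\le q$ vertices has at least $j$ outgoing edges. The bipartite Ramanujan multigraphs of [13], which exist for all sizes, have this property because $(8-2\sqrt7)/2>1$. Split the graph into eight perfect matchings. Call its edge $(i,j)$ *bad* if some check of $(e^i,e'^j)$ at $p$ fails.

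Suppose that fewer than $q/2$ edges are bad, and delete them. Some component has more than $3q/2$ vertices. Otherwise a union of components would have between $q/2$ and $q$ vertices, contradicting expansion. The large component contains a majority of the left vertices. Their votes agree on all four edges at $p$ and have odd sum, so $W_p=0$.

Now group the checks by matching and by position among the $351$. This gives $2808$ lists, each consisting of $q$ independent, identically distributed equations. If $W_p=1$, one of these lists has at least $\beta q$ violations. Lemma 2.6 and a union bound give (4).

*The cut.* Fix the sampled hyperedges and the test list. Every torus edge has two ends and $N^2$ is odd, so $\sum_pW_p$ is odd for every assignment. Therefore

$$g=\tfrac12\,B\Big(\sum_pW_p-1\Big)$$

has integer coefficients. Each $BW_p$ is nonnegative and depends on $O(q)$ variables. So $\deg g\le d$, and $g$ has value at least $-\frac12$ throughout $\mathrm{SA}_d$. Rounding gives $L(g)\ge0$, that is,

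$$L(B)\le\sum_pL(BW_p).$$

Averaging over the samples and using (4), we obtain $\mathbb E[B]\le1/N$.

Finally, let $m$ be the violated fraction of the test list. Then

$$\mathbb E[Zm]\ge\frac{\beta}{4\kappa}\,\mathbb E[Z(1-B)]\ge\frac\beta{4\kappa}\,(L(Z)-1/N).$$

By (1), the average of the left side over $s,s'$ is at most $40L(ZV)$. The theorem follows with $\delta=\beta/(160\kappa)$. □

## 3 Integrality Gaps for Max-3XOR and Max-3SAT

Theorems 2.2 and 2.5 already give a constant-factor separation. We now amplify it. Soundness must be proved for points of $\mathrm{SA}_d'$ rather than for assignments, so we cannot simply quote the parallel repetition theorem.

Consider the following two-player game with parameters $K$ and $D$. In each of $K$ independent rounds, the verifier proceeds as follows.

1. It draws an equation $c\sim\nu$, a uniform variable $v$ of $c$, and a second equation $c'$ from the conditional law of $c$ given $v$.
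2. It *plants* $c$ at a uniform position of a $D$-tuple $\tau$, whose other entries are independent samples from $\nu$. It plants $c'$ in a tuple $\tau'$ in the same way.

The first player receives all $K$ tuples $\tau$, and the second all $K$ tuples $\tau'$. Each returns a satisfying assignment for every equation received, separately for each entry. A round is won if the answers at the two planted positions agree on $v$.

Given an underlying set of Boolean variables, a strategy is *$J$-local* if its answer to each question is a function of at most $J$ of them. It may also use random seeds that are independent of the questions.

**Lemma 3.1** *For every $\eta>0$ and every sufficiently large $K$ there is a $D$ with the following property. For every $J$ there is a $C$ such that, for large $N$ and $d\ge C\log N$, any $J$-local strategies win all $K$ rounds with probability at most $\eta$ under any $L\in\mathrm{SA}_d'$.*

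**Proof:** Fix the seeds, and let $w_j$ be the probability of winning the first $j$ rounds. We show that

$$w_{j+1}\le(1-\delta/40)\,w_j+9\cdot2^K/\sqrt D.\tag{5}$$

The lemma follows by choosing $K$ and then $D$.

Fix the verifier's choices in all rounds other than $j+1$, and fix $\sigma\in\{0,1\}^j$. Let $S(\tau)$ indicate that the first player, given $\tau$ in round $j+1$, gives the values $\sigma$ to the checked variables of the first $j$ rounds. Define $T(\tau')$ likewise for the second player. Let $\mathrm{Lose}$ indicate that round $j+1$ is lost. It suffices to prove

$$\mathbb E[S(\tau)T(\tau')\,\mathrm{Lose}]\ge\frac\delta{40}\,\mathbb E[S(\tau)T(\tau')]-\frac9{\sqrt D},\tag{6}$$

since summing over $\sigma$ and averaging over the fixed choices gives (5).

For every equation $c$, draw $D$ tuples with $c$ planted. Let $s_c$ be the fraction of them with $S=1$. Let $a(c)$ be the first player's answer at the planted position of a uniformly chosen one of these tuples with $S=1$. If there is none, let $a(c)$ be a fixed satisfying assignment. Define $t_c$ and $b(c)$ in the same way from $T$ and the second player, using fresh samples. By construction,

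$$\mathbb E[ST]=\mathbb E[s_ct_{c'}],\qquad\mathbb E[ST\,\mathrm{Lose}]=\mathbb E\big[s_ct_{c'}\mathbf 1[a(c)_v\ne b(c')_v]\big].\tag{7}$$

Let $\bar s$ and $\bar t$ be the averages of $S$ and $T$ over $D$ further tuples drawn from $\nu^D$. We claim that

$$\mathbb E|s_c-\bar s|\le2/\sqrt D,\qquad\mathbb E|t_{c'}-\bar t|\le2/\sqrt D.\tag{8}$$

The first experiment uses at most $2D^2$ independent equations. Draw these uniformly from a pool of $P$ independent samples from $\nu$ instead. For a large constant $P$, this changes the expectation by at most $1/(2\sqrt D)$.

Condition on the pool and on the at most $JP^D$ variables read on tuples from the pool. Now $S$ is a fixed Boolean function on the product space $[P]^D$. Its centered conditional expectations given single coordinates are orthogonal, so their variances sum to at most $\frac14$. Planting $c$ at a random position therefore changes the mean of $S$ by at most $1/(2\sqrt D)$ on average. Each of the two empirical averages adds an expected error of at most $1/(2\sqrt D)$. This proves the first bound in (8), and the second is identical.

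By (8), replacing $s_ct_{c'}$ by $Z=\bar s\bar t$ changes each expectation in (7) by at most $4/\sqrt D$.

Now define an assignment to $\Phi$. For each variable $v$, draw $c_v$ from the law of $c$ given $v$, and put $u_v=b(c_v)_v$. Once all samples and seeds are fixed, $u$ is a $JD$-local function of the underlying variables, and $Z$ depends on at most $2JD$ of them. So Theorem 2.5 applies to the image of $L$ under this local map, with the variables of $Z$ retained.

If $u$ violates $c$, then it disagrees with $a(c)$ on one of the at most $40$ variables of $c$. Hence

$$\mathbb E\big[Z\,\mathbf 1[a(c)_v\ne b(c')_v]\big]\ge\frac1{40}\,\mathbb E[ZV(u)]\ge\frac\delta{40}\,(\mathbb E[Z]-1/N).$$

For large $N$ this gives (6). □

**Proof of Theorem 1.1, parts (a) and (c):** We may assume that $\epsilon$ is small. We prove the bounds with $O(\epsilon)$ in place of $\epsilon$, which suffices. Take $K$ and $D$ from Lemma 3.1 with $\eta=\epsilon^4$, and with $K$ so large that $2^{1-2^K}\le\epsilon$.

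The variables of the instance are the entries of the following $\pm1$ tables.

- For each $K$-tuple $\mathbf v$ of variables of $\Phi$, a table $B_{\mathbf v}$ indexed by the functions $f:\{0,1\}^K\to\{\pm1\}$.
- For each question $\mathbf c$, with set of possible answers $\Sigma_{\mathbf c}$, a table $A_{\mathbf c}$ indexed by the functions $g:\Sigma_{\mathbf c}\to\{\pm1\}$. It is folded, so that $A_{\mathbf c}(-g)=-A_{\mathbf c}(g)$.

To draw a constraint, draw the checked variables $\mathbf v$ and the first player's question $\mathbf c$ as in the game. Let $\pi:\Sigma_{\mathbf c}\to\{0,1\}^K$ read the values of $\mathbf v$ at the planted positions. Choose $f$ and $g$ uniformly. Let $\xi:\Sigma_{\mathbf c}\to\{\pm1\}$ have independent entries, each equal to $-1$ with probability $\epsilon$. The constraint is

$$B_{\mathbf v}(f)\,A_{\mathbf c}(g)\,A_{\mathbf c}\big(g\cdot(f\circ\pi)\cdot\xi\big)=1.$$

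The number of variables satisfies $N\le n\le N^{O_\epsilon(1)}$.

For (a), map an assignment $u$ of $\Phi$ to the tables $B_{\mathbf v}(f)=f(u_{\mathbf v})$ and $A_{\mathbf c}(g)=g(\sigma_{\mathbf c})$. Here $\sigma_{\mathbf c}$ copies $u$ on each satisfied equation and uses a fixed satisfying assignment on the others. This map is $40KD$-local. The local distributions of Theorem 2.2 satisfy all equations of $\mathbf c$, so the left side of the constraint equals $\xi(\sigma_{\mathbf c})$. We obtain a Lasserre solution of level $n^{\Omega_\epsilon(1)}$ and value $1-\epsilon$.

For (c), let $L\in\mathrm{SA}_d'$ have value $(1+\lambda)/2$. Averaging over $g$ and $\xi$ gives $\lambda=\mathbb E[B_{\mathbf v}(f)H]$, where

$$H=\sum_{\alpha\subseteq\Sigma_{\mathbf c}}\hat A_{\mathbf c}(\alpha)^2(1-2\epsilon)^{|\alpha|}\prod_{y\in\pi_2(\alpha)}f(y)\ \in[-1,1]$$

and $\pi_2(\alpha)$ is the set of points with an odd number of preimages in $\alpha$. Draw $\lceil\epsilon^{-2}\rceil$ independent pairs $(\mathbf c,\pi)$ for the same $\mathbf v$ and $f$. This experiment reads a constant number of variables. Applying Cauchy-Schwarz to the average of the resulting values of $H$ gives

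$$\lambda^2\le\epsilon^2+|\mathbb E[HH']|,$$

where $H$ and $H'$ come from two questions $\mathbf c,\mathbf c'$ distributed as in the game. Moreover,

$$\mathbb E_f[HH']=\sum_{\pi_2(\alpha)=\pi'_2(\alpha')}\hat A_{\mathbf c}(\alpha)^2\hat A_{\mathbf c'}(\alpha')^2(1-2\epsilon)^{|\alpha|+|\alpha'|}.$$

Let each player, on question $\mathbf c$, pick $\alpha$ with probability $\hat A_{\mathbf c}(\alpha)^2$ and answer with a uniform element of $\alpha$. These strategies are $O_\epsilon(1)$-local. By folding, $|\alpha|$ is odd, so $\pi_2(\alpha)\neq\emptyset$. When $\pi_2(\alpha)=\pi_2'(\alpha')$, the players therefore win all rounds with probability at least $1/(|\alpha||\alpha'|)$.

Since $x(1-2\epsilon)^x\le1/\epsilon$, Lemma 3.1 gives $0\le\mathbb E[HH']\le\eta/\epsilon^2=\epsilon^2$. So $L$ has value at most $\frac12+\epsilon$.

A constraint repeats a variable only if $(f\circ\pi)\xi$ is constant. Since $\pi$ is onto, this has probability at most $2^{1-2^K}\le\epsilon$. Discarding these constraints and renormalizing changes all values by $O(\epsilon)$.

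For Max-3SAT, replace each equation by its four clauses. This turns the value $x$ of any point into $(3+x)/4$. □

Part (b) is proved in the next section.

## 4 Integrality Gaps for Cuts of Low Degree

**Proof of Theorem 1.3:** Let $T_\epsilon$ be the noise operator that resamples each variable uniformly with probability $\epsilon$. For a partial assignment $\rho$ and $L\in\mathrm{Las}_t$, consider the functional

$$f\mapsto L\big(T_\epsilon(f|_\rho)\big)$$

on polynomials of degree at most $d$. Let $\mathcal S_t$ be the set of all such functionals. Noise is a mixture of $1$-local maps, so $\mathcal S_t\subseteq\mathrm{Las}_t|_d$. Put $\Delta=d\lceil(2/\epsilon)^d\rceil$. We use the following lemma.

**Lemma 4.1** *Let $t\ge d$ and $F\in\mathcal S_{t+\Delta}$. For every $f$ of degree at most $d$ with integer coefficients, there is an $F_1\in\mathcal S_t$ with $F_1(f)\ge\lceil F(f)\rceil$.*

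If $\mathcal S_t\subseteq K$, the lemma shows that every point of $\mathcal S_{t+\Delta}$ satisfies every CG cut for $K$. By induction, $\mathcal S_{\ell+r\Delta}\subseteq(\mathrm{Las}_\ell|_d)^{(r)}$. Now take $\rho$ empty and $L$ optimal. Each constraint is untouched by the noise with probability at least $(1-\epsilon)^k$, which proves the theorem. The argument for SA is the same. □

**Proof of Lemma 4.1:** Let $F$ be given by $(\rho,L)$. If $f|_\rho$ is constant, then $F(f)$ is an integer and we are done. Otherwise, let $A$ be the set of variables in a monomial of highest degree in $f|_\rho$.

For each $b\in\{0,1\}^A$ of positive probability, let $L_b$ be $L$ conditioned on $x_A=b$. This costs at most $d$ levels. For $a\in\{0,1\}^A$, let $F_{a,b}$ be given by $(\rho\cup a,L_b)$. Then $F$ is the average of $F_{a,b}$, where $b$ is drawn from $L$ and $a$ is a noisy copy of $b$.

Fix $b$. The function $a\mapsto F_{a,b}(f)$ is multilinear, and by the choice of $A$ its top coefficient is a nonzero integer. Its top Fourier coefficient thus has absolute value at least $2^{-d}$. So its maximum exceeds its uniform average by at least $2^{-d}$.

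With probability at least $\epsilon^d$, the noise resamples all of $A$. Hence the maximum exceeds the average over noisy copies of $b$ by at least $(\epsilon/2)^d$. It follows that some $F_{a,b}$ satisfies $F_{a,b}(f)\ge F(f)+(\epsilon/2)^d$.

Repeat this step at most $\lceil(2/\epsilon)^d\rceil$ times. Either the value increases by at least $1$, or the process stops at an integer value that is at least $F(f)$. □

**Proof of Corollary 1.4 and Theorem 1.1(b):** Choose $\gamma$ so that Section 3 gives value $1-O(\epsilon)$ at Lasserre level $\lceil n^{3\gamma}\rceil$. Choose $c$ so that $d\lceil(2/\epsilon)^d\rceil\le n^\gamma$ for all $d\le c\log n$ and large $n$. Theorem 1.3 with $\ell=r=\lfloor n^\gamma\rfloor$ gives value $1-O(\epsilon)$, and rescaling $\epsilon$ proves the corollary. Part (b) is the case $d=3$, since $\mathrm{Las}_r|_3\subseteq\mathrm{SA}_3$. □

## 5 Other results

In this section we prove Theorem 1.2, starting from the Max-3XOR instances of Theorem 1.1. Both reductions have polynomial size, so they change only the constants $\gamma$ and $C$.

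### 5.1 Integrality Gaps for Max-Cut

Trevisan, Sorkin, Sudan and Williamson [19] give the following gadgets. For $b\in\{0,1\}$ there is a fixed weighted graph with terminals $0,x,y,z$ and some auxiliary vertices. A terminal has value $1$ if it lies on the side opposite to $0$. Given the sides of the terminals, the best cut has weight $8+b$ if $x+y+z=b$, and weight at most $7+b$ otherwise.

By complementing all variables if necessary, assume that the equations with $b=0$ have weight at least $\frac12$. Replace each equation by its gadget, scaled by its weight, with a common vertex $0$. Let $\alpha\le\frac{17}2$ be the weighted average of $8+b$.

Placing the auxiliary vertices optimally is a $3$-local map. It also induces an integer affine map from $\mathrm{SA}_3$ into the standard max-cut program. So parts (a) and (b) of Theorem 1.1 give solutions of value at least $\alpha-O(\epsilon)$.

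In the other direction, reading the terminals is a $2$-local map, and each gadget inequality involves a constant number of vertices. So part (c) bounds the rounded SA relaxation by $\alpha-\frac12+\epsilon$. The ratio of the two bounds is at least $\frac{17}{16}-O(\epsilon)$.

### 5.2 Integrality Gaps for Vertex Cover

For each variable $i$, create adjacent vertices $(i,0)$ and $(i,1)$. Give each the total weight of the equations containing $i$. For each equation, create a clique on its four satisfying assignments $a$, each with the weight of the equation. Join $a$ to $(i,1-a_i)$ for each variable $i$ of the equation. The total vertex weight is $10$.

An assignment of value $x$ gives an independent set of weight $3+x$, by a $3$-local map. This also induces an integer affine map from $\mathrm{SA}_3$ into the standard vertex cover program. So parts (a) and (b) give fractional covers of cost at most $6+\epsilon$.

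Conversely, given an independent set, let $u_i=1$ exactly when it contains $(i,1)$. Among the ten vertices associated with an equation, the set contains at most four, and at most three if $u$ violates the equation. This holds in every local distribution of the SA relaxation. By part (c), every point of the rounded relaxation has cover cost at least $\frac{13}2-\epsilon$. The ratio is at least $\frac{13}{12}-O(\epsilon)$, and rescaling $\epsilon$ completes the proof of Theorem 1.2. □

## 6 Open Problems

Theorem 1.3 limits the number of rounds of low-degree cuts, but says nothing about long sequences of individual cuts. Can polynomially many CG cuts in the original variables beat polynomially many Lasserre levels by a constant factor on some Max-CSP instance? It would also be interesting to raise $n^\gamma$ to $\Omega(n)$ in Theorem 1.1, and to determine the worst-case gap of $\mathrm{SA}_d'$ for max-cut and unique games when $d$ is a large multiple of $\log n$.
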